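# Near-optimality of finite-memory adaptive policies for finite partially observed Markov decision models

Claude

*Autonomous unpublished manuscript*

We prove, for partially observed Markov decision models with finitely many states, actions and observations, that the average cost of any policy over a long enough finite horizon is within $\varepsilon$ of the long-run average cost of a lottery over finite automata. One lottery serves all models of a given size whose nonzero transition–observation probabilities are at least a given $\delta>0$. No ergodicity or identifiability is assumed. It follows that, for every prior on the unknown model, the optimal finite horizon Bayes average costs converge, and one finite automaton is $\varepsilon$-optimal for all long horizons. The horizon required in the first result is an explicit tower of exponentials, and we show that a tower cannot be avoided.

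## 1. Introduction

In this work we study the adaptive control of partially observed (PO) Markov decision models under the long-run average cost, without recurrence assumptions. The sets of states, actions and observations are finite. The model may contain traps, its parameters need not be identifiable, the costs need not be observed, and the average cost optimality equation need not have a solution.

The main result, Theorem 4.1, is the following. Fix the size of the model and numbers $\delta,\varepsilon>0$, and let $n$ exceed an explicit bound. For every policy there is a lottery over finite automata whose long-run average cost is within $\varepsilon$ of the $n$-period average cost of that policy. This holds *simultaneously for all models* whose nonzero transition–observation probabilities are at least $\delta$, whatever their costs and initial distributions. Three consequences are drawn.

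- For every prior on the models of a given size, with no lower bound on the probabilities, the optimal $n$-period Bayes average cost converges. One deterministic automaton is $\varepsilon$-optimal for all long horizons and all discount factors near one (Theorem 5.1).
- For every family of models with a common bound $\delta$, the minimax regret per period converges, and lotteries over automata approach its limit (Theorem 5.2).
- For compact families that allow every initial state, and whose optimal costs do not depend on it, we obtain a necessary and sufficient condition for one adaptive policy to be optimal in every model (Theorem 5.3).

For $d$ states and known positions of the zero probabilities, the bound on $n$ is a tower of height at most $2^{d^2}+1$. A maintenance model with $\delta$ of order $1/d$ shows that a height exponential in $d$ is needed (Theorem 6.1).

Adaptive policies for a two-state replacement model were studied by Sernik and Marcus [13], and in [4]. The analysis there rests on a consistent estimator, a bounded solution of the optimality equation, and the regeneration caused by infinitely many replacements. More general models have been treated under ergodicity conditions [2], under the optimality equation and conditions on the estimates [5], and under positivity and rank conditions [12], [15]. The last three papers give rates for the regret, which we do not seek here.

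For a *known* finite model such conditions are unnecessary. Rosenberg, Solan and Vieille [11] proved that there are policies which are $\varepsilon$-optimal for all long horizons; see also Renault [10]. Venel and Ziliotto [14] obtained deterministic ones. Chatterjee, Saona and Ziliotto [1], whose work is the closest to ours, obtained ones with finite memory, as Yu and Bertsekas [16] had done when the optimal cost is constant. These results cover priors with finite support, by adjoining the parameter to the state. They rely on compactness and equicontinuity properties that fail for a continuum of parameters (Remark 5.1), and they give no bound on the horizon. The extension is not automatic: with a compact action set the theorem for known models remains true [14], while the Bayesian one is false (Remark 5.2).

The idea of restarting a policy according to a finite description of the possible states is taken from [1]. That description depends on the model and its costs, and comes from an ergodic theorem. Ours records only which entries of a matrix product vanish, and a martingale estimate replaces the ergodic theorem. This is why one controller serves a continuum of models. Our covering of the time axis by intervals of variable length resembles the one in [6]. None of the results just reviewed is used in the proofs.

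Section 2 introduces the model, and Section 3 the procedure that turns a policy into an automaton. In Section 4 we define the finite-memory adaptive policy and prove the main result. Its consequences are derived in Section 5, and the lower bound in Section 6. Section 7 closes with some open questions.

## 2. A Partially Observed Model with Unknown Parameters

The state $x_t$, the action $u_t$ and the observation $y_{t+1}$, $t\ge0$, take values in finite sets $X$, $U$ and $Y$, and $d\equiv|X|$. A *model* $\theta$ consists of an initial distribution on $X$, a cost function $c_\theta\colon X\times U\to[0,1]$, and nonnegative $d\times d$ matrices with entries

$$M_\theta(u,y)_{ij}\equiv\mathcal P\{x_{t+1}=j,\ y_{t+1}=y\mid x_t=i,\ u_t=u\},\tag{1}$$

such that $\sum_yM_\theta(u,y)$ is stochastic for each $u$. The set $\mathcal M$ of all models is a compact subset of a Euclidean space. For $0<\delta\le1$, let $\mathcal M_\delta$ be the compact set of models in which every nonzero number (1) is at least $\delta$. Every model belongs to some $\mathcal M_\delta$. After scaling the costs, the replacement models of [13] form a one-parameter subset of some $\mathcal M_\delta$, with $d=2$.

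A *policy* $g$ selects $u_t$, possibly at random, on the basis of the past actions and observations. It is not told $\theta$. Write $c_t\equiv c_\theta(x_t,u_t)$ and

$$J_n(\theta,g)\equiv\frac1nE_\theta^g\Big[\sum_{t=0}^{n-1}c_t\Big],\qquad J(\theta,g)\equiv\limsup_{n\to\infty}J_n(\theta,g).\tag{2}$$

Each $J_n(\cdot,g)$ is a polynomial in the data of the model, hence continuous.

An *automaton* is a deterministic policy with a memory $z_t$ in a finite set, such that $z_0$ is given, $u_t$ is a fixed function of $z_t$, and $z_{t+1}$ is a fixed function of $(z_t,y_{t+1})$. A *mixed automaton* is a lottery over finitely many automata, drawn once, at time $0$.

**LEMMA 2.1** *Let $f$ be a mixed automaton. In every model the average $n^{-1}\sum_{t<n}c_t$ converges w.p.1 under $f$. For each $\delta$, $J_n(\cdot,f)\to J(\cdot,f)$ uniformly on $\mathcal M_\delta$, and so $J(\cdot,f)$ is continuous on $\mathcal M_\delta$.*

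PROOF. It suffices to consider one automaton. Then $(x_t,z_t)$ is a finite Markov chain, which gives the first statement. If $Q$ is its transition matrix and $Q^*$ the Cesàro limit of the powers of $Q$, then

$$\frac1n\sum_{t<n}Q^t-Q^*=\frac1n(I-Q+Q^*)^{-1}(I-Q^n).$$

The set $\mathcal M_\delta$ is a finite union of compact sets on each of which the zeros in (1) have fixed positions. On such a set the recurrent classes of $Q$ are fixed. Their stationary distributions and absorption probabilities solve nonsingular linear systems, so $Q^*$ is continuous in $\theta$. The inverse above is therefore bounded. ■

Let $\Theta\subseteq\mathcal M$ be a nonempty family of models. The *pattern* of a finite sequence $(u_0,y_1),\dots,(u_{l-1},y_l)$ is the set

$$\big\{(\theta,i,j)\in\Theta\times X\times X:\ \big(M_\theta(u_0,y_1)\cdots M_\theta(u_{l-1},y_l)\big)_{ij}>0\big\},$$

the empty product being the identity. Let $K(\Theta)$ be the number of different patterns. The zeros of a product of nonnegative matrices are determined by those of its factors. Hence, if the models in $\Theta$ display $r$ different arrangements of zeros in (1),

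$$K(\Theta)\le2^{rd^2},\qquad r\le2^{d^2|U||Y|}.\tag{3}$$

Thus $K(\Theta)$ is always finite, and it is at most $2^{d^2}$ when the positions of the zeros are known.

Finally, for an integer $b\ge2$, put $\mathrm{tow}_b(0)\equiv1$ and $\mathrm{tow}_b(k+1)\equiv b^{\mathrm{tow}_b(k)}$.

## 3. The Folding Procedure

In this section and the next we fix $\Theta\subseteq\mathcal M_\delta$ and $0<\varepsilon<1$, and we set

$$K\equiv K(\Theta),\quad\eta\equiv\frac\varepsilon4,\quad b\equiv\Big\lceil\frac{32}{\delta\eta^4}\Big\rceil,\quad L_k\equiv\mathrm{tow}_b(k),\quad N_k\equiv L_{k+1}-L_k.\tag{4}$$

Since $b^L\ge bL$ for integers $L\ge1$, we have

$$L_k\ge k+1,\qquad N_k\ge\tfrac12b^{L_k},\qquad L_K\le\eta L_{K+1}.\tag{5}$$

Let $g$ be a deterministic policy. We regard it as a function of the string of observations, so that $u_t=g(v_t)$ with $v_t\equiv y_1\cdots y_t$. Its *continuation* after a string $v$ is the policy $g_v(w)\equiv g(vw)$. For $w=w_1\cdots w_l$ put

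$$M_\theta(v;w)\equiv\prod_{s=1}^lM_\theta\big(g(vw_1\cdots w_{s-1}),w_s\big).$$

The $(i,j)$ entry is the probability that $g_v$, started in state $i$, observes $w$ and ends in state $j$. Clearly

$$M_\theta(v;ww')=M_\theta(v;w)\,M_\theta(vw;w').\tag{6}$$

Let $\Pi(v;w)$ be the pattern of the sequence defining $M_\theta(v;w)$, and let

$$\mathcal S_k(v)\equiv\{\Pi(v;w):|w|\le L_k\}.$$

These sets are nonempty, increase with $k$, and have at most $K$ elements. So there is a least index $k=k(v)\in\{0,\dots,K-1\}$ with

$$\mathcal S_{k+1}(v)=\mathcal S_k(v).\tag{7}$$

The *folding of $g$ at $v$* is the automaton $f_v$ defined as follows, with $k=k(v)$. It works in blocks of $N_k$ periods. At the start of each block it holds a string $w$ with $|w|\le L_k$, initially the empty one.

1. During the block it follows $g_{vw}$, and records the observations $w'$, where $|w'|=N_k$.
2. At the end of the block it replaces $w$ by the first string $\tilde w$, in some fixed order, such that $|\tilde w|\le L_k$ and $\Pi(v;\tilde w)=\Pi(v;ww')$.

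Such a string exists by (7), because $|ww'|\le L_{k+1}$. The automaton $f_v$ is the same for all models in $\Theta$.

**REMARK 3.1** When a replacement action restores the initial distribution, a finite horizon policy can be repeated indefinitely by renewing the machine. Folding is a substitute for this. It leaves the machine alone and exchanges the recorded history for a shorter one.

## 4. The Finite-Memory Adaptive Policy

We still have to decide when to fold. Let $g$ be deterministic and let $n\ge L_{K+1}$. Take $\xi_0,\dots,\xi_{n-1}$ uniform on $[0,1]$ and $\tau$ uniform on $\{0,\dots,n-1\}$, independent of one another and of the process controlled by $g$. Write $k_t\equiv k(v_t)$.

Along a trajectory of $g$, we divide the times $0,\dots,n-1$ into *tiles* and *idle* times. Time $0$ is *free*. At a free time $t<n$:

- if $\xi_t\le1/(\eta N_{k_t})$, the tile $\{t,\dots,t+N_{k_t}-1\}$ is opened, and the next free time is $t+N_{k_t}$;
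- otherwise $t$ is idle, and $t+1$ is free.

By (4) and (5), $\eta N_k\ge1$. The last tile may extend beyond $n-1$.

The policy $f$ follows $g$ until it opens a tile that contains $\tau$. If this happens at time $t$, it uses $f_{v_t}$ from time $t$ on. If $\tau$ turns out to be idle, it repeats a fixed action from time $\tau$ on.

The length of a tile is known when it is opened, so $f$ is a policy. Only $\tau$ and finitely many comparisons involving the $\xi_t$ matter. Once these are given, $f$ stores fewer than $n$ observations and then runs one of finitely many automata. Hence $f$ is a mixed automaton.

We first bound the error caused by one folding, and then show that the bound is small at most times. For this, fix $\theta\in\Theta$. Let $A_k(v,i)$ be the expected average cost of $g_v$ over $N_k$ periods, and $F(v,i)$ the long-run average cost of $f_v$, both from state $i$. Define

$$D_k(v,i)\equiv\max\big\{|A_k(vw,j)-A_k(v,i)|:\ |w|\le L_k,\ M_\theta(v;w)_{ij}>0\big\}.\tag{8}$$

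These quantities depend on $\theta$, and are used only in the analysis.

**LEMMA 4.1** *For all $v$ and $i$, with $k=k(v)$, we have $|F(v,i)-A_k(v,i)|\le D_k(v,i)$.*

PROOF. Start $f_v$ in state $i$. We claim that w.p.1, at the start of every block, the stored string $w$ and the current state $j$ satisfy $M_\theta(v;w)_{ij}>0$.

This is true for the first block. Suppose it is true for some block, during which $w'$ is observed and the state moves to $j'$. Then $M_\theta(vw;w')_{jj'}>0$ w.p.1, so $M_\theta(v;ww')_{ij'}>0$ by (6). The new string $\tilde w$ has the same pattern as $ww'$. Thus $M_\theta(v;\tilde w)_{ij'}>0$, and the claim follows.

Given the states and observations up to the start of a block, the expected average cost of the block is $A_k(vw,j)$. By the claim and (8), this is within $D_k(v,i)$ of $A_k(v,i)$. Averaging over the blocks completes the proof. ■

**LEMMA 4.2** *If $n\ge L_{k+1}$, then*

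$$\frac1n\sum_{t<n}E^g_\theta\big[D_k(v_t,x_t)\big]\le2^{-k-1}\eta^2.$$

PROOF. Write $L=L_k$, $N=N_k$ and $E=E_\theta^g$. Let $\mathcal G_t$ be generated by the states and observations up to time $t$, and put

$$a_t\equiv A_k(v_t,x_t)=\frac1NE\Big[\sum_{s=t}^{t+N-1}c_s\,\Big|\,\mathcal G_t\Big],\qquad\Delta_t\equiv a_{t+1}-a_t.$$

Then $0\le a_t\le1$, and $E[\Delta_t\mid\mathcal G_t]=N^{-1}E[c_{t+N}-c_t\mid\mathcal G_t]$ has modulus at most $1/N$. Summing the identity $\Delta_t^2=a_{t+1}^2-a_t^2-2a_t\Delta_t$, and using $n\ge N+L$, gives

$$\sum_{t<n+L}E[\Delta_t^2]\le1+\frac{2(n+L)}N\le\frac{4n}N.\tag{9}$$

Let $(w,j)$ attain the maximum that defines $D_k(v_t,x_t)$. Given $\mathcal G_t$, the event that the next observations are $w$ and that $x_{t+|w|}=j$ has probability $M_\theta(v_t;w)_{x_tj}$. This is a positive entry of a product of at most $L$ matrices (1), so it is at least $\delta^L$. On that event $D_k(v_t,x_t)=|a_{t+|w|}-a_t|$. By the Cauchy–Schwarz inequality,

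$$\delta^LD_k(v_t,x_t)^2\le L\,E\Big[\sum_{s=t}^{t+L-1}\Delta_s^2\,\Big|\,\mathcal G_t\Big].$$

Now sum over $t<n$, noting that each $s$ is counted at most $L$ times. From (9), (5), (4) and $4L^2\le4^L$ we obtain

$$\frac1n\sum_{t<n}E\big[D_k(v_t,x_t)^2\big]\le\frac{4L^2}{\delta^LN}\le2\Big(\frac4{\delta b}\Big)^L\le2\Big(\frac{\eta^4}8\Big)^L\le4^{-L}\eta^4.$$

A second use of the Cauchy–Schwarz inequality, together with $L\ge k+1$, gives the result. ■

The two lemmas lead to our main theorem.

**THEOREM 4.1** *Let $\Theta\subseteq\mathcal M_\delta$ be nonempty, let $0<\varepsilon<1$ and $b=\lceil2^{13}\delta^{-1}\varepsilon^{-4}\rceil$, and suppose that*

$$n\ge\mathrm{tow}_b\big(K(\Theta)+1\big).$$

*Then for every policy $g$ there is a mixed automaton $f$ such that*

$$|J(\theta,f)-J_n(\theta,g)|\le\varepsilon\qquad\text{for all }\theta\in\Theta.\tag{10}$$

PROOF. The random choices of $g$ after the finitely many histories of length less than $n$ can be drawn in advance. So, over $n$ periods, $g$ is a finite lottery over deterministic policies, with weights that do not depend on $\theta$. By Lemma 2.1, $J(\theta,\cdot)$ is affine on mixed automata. We may therefore assume that $g$ is deterministic, and take for $f$ the policy defined above.

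Fix $\theta\in\Theta$. Expectations below refer to the process controlled by $g$ at all times, together with the $\xi_t$. Let $B_t$ be the indicator that $t$ is free, $O_t$ the indicator that a tile is opened at $t$, and $I$ the number of idle times. Put $\ell_t\equiv\min\{N_{k_t},n-t\}$.

The policy $f$ agrees with $g$ until it switches. Given the trajectory of $g$ and the $\xi_s$, it folds at time $t$ with probability $O_t\ell_t/n$, and $\tau$ is idle with probability $I/n$. Hence

$$nJ(\theta,f)=E\Big[\sum_{t<n}O_t\,\ell_t\,F(v_t,x_t)\Big]+r_1,\qquad0\le r_1\le E[I].\tag{11}$$

Splitting the cost of $g$ between tiles and idle times gives

$$nJ_n(\theta,g)=E\Big[\sum_{t<n}O_t\sum_{s=t}^{t+\ell_t-1}c_s\Big]+r_2,\qquad0\le r_2\le E[I].\tag{12}$$

At most one tile has $\ell_t<N_{k_t}$, and every tile has length at most $L_K\le\eta n$. Replacing $\ell_t$ by $N_{k_t}$ therefore raises each of the expectations in (11) and (12) by an amount between $0$ and $\eta n$. After this replacement, condition the $t$-th term of (12) on $\mathcal G_t$ and the $\xi_s$. It becomes $O_tN_{k_t}A_{k_t}(v_t,x_t)$. Lemma 4.1 then yields

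$$n\,|J(\theta,f)-J_n(\theta,g)|\le E[I]+\eta n+E\Big[\sum_{t<n}O_tN_{k_t}D_{k_t}(v_t,x_t)\Big].\tag{13}$$

The rule for opening tiles implies

$$E\big[O_tN_{k_t}\mid\mathcal G_t,\xi_0,\dots,\xi_{t-1}\big]=B_t/\eta.\tag{14}$$

The tiles are disjoint, so their total length is at most $n+L_K\le2n$. By (14),

$$E[I]\le E\Big[\sum_{t<n}B_t\Big]=\eta\,E\Big[\sum_{t<n}O_tN_{k_t}\Big]\le2\eta n.$$

By (14) and Lemma 4.2, the last term of (13) is at most

$$\frac1\eta\sum_{k=0}^{K-1}\sum_{t<n}E\big[D_k(v_t,x_t)\big]\le\eta n.$$

Thus the right hand side of (13) is at most $4\eta n=\varepsilon n$. Since $f$ does not depend on the choice of $\theta\in\Theta$, (10) follows. ■

**REMARK 4.1** By (3), one may take $\Theta=\mathcal M_\delta$, which contains every cost function and every initial distribution. The long-run expected frequency of each state–action pair under $f$ is then within $\varepsilon$ of its $n$-period expected frequency under $g$, in every model of $\mathcal M_\delta$ and from every initial state.

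## 5. Bayesian and Minimax Optimality

A *prior* is a Borel probability measure $\mu$ on $\mathcal M$. Define

$$V_n(\mu)\equiv\inf_g\int J_n(\theta,g)\,\mu(d\theta),\qquad V(\mu)\equiv\inf_f\int J(\theta,f)\,\mu(d\theta),\tag{15}$$

where $g$ ranges over all policies and $f$ over automata. Allowing mixed automata does not change $V(\mu)$. The number $nV_n(\mu)$ is the result of $n$ steps of value iteration on the joint conditional distribution of the model and the state. For $0<\beta<1$ put $J^\beta(\theta,g)\equiv(1-\beta)E_\theta^g[\sum_t\beta^tc_t]$ and $V^\beta(\mu)\equiv\inf_g\int J^\beta(\theta,g)\,\mu(d\theta)$. When $\mu$ is concentrated at $\theta$ we write $V_n(\theta)$ and $V(\theta)$.

**THEOREM 5.1** *Let $\mu$ be any prior on $\mathcal M$, and let $0<\varepsilon<1$.*

*(a) $\lim_{n\to\infty}V_n(\mu)=\lim_{\beta\to1}V^\beta(\mu)=V(\mu)=\inf_g\int J(\theta,g)\,\mu(d\theta)$.*

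*(b) There is an automaton whose Bayes cost is within $\varepsilon$ of $V_n(\mu)$ for all large $n$, and within $\varepsilon$ of $V^\beta(\mu)$ for all $\beta$ near $1$. Its average cost converges w.p.1, and the limit has expectation at most $V(\mu)+\varepsilon$.*

*(c) For every policy $g$ there is a mixed automaton $f$ with $J(\theta,f)\le J(\theta,g)+\varepsilon$ outside a set of $\mu$-measure at most $\varepsilon$.*

PROOF. Choose $\delta$ with $\mu(\mathcal M\setminus\mathcal M_\delta)\le\varepsilon/2$. We apply Theorem 4.1 to $\Theta=\mathcal M_\delta$, with accuracy $\varepsilon/2$.

(a) Integrating (10) gives $V(\mu)\le V_n(\mu)+\varepsilon$ for all large $n$. For each automaton $f$, Lemma 2.1 and bounded convergence give $\limsup_nV_n(\mu)\le\int J(\theta,f)\,d\mu$. As $\varepsilon$ is arbitrary, $V_n(\mu)\to V(\mu)$.

Next, $J^\beta=\sum_{n\ge1}(1-\beta)^2n\beta^{n-1}J_n$, where the weights sum to one and each tends to zero as $\beta\to1$. It follows that $\liminf V^\beta(\mu)\ge V(\mu)$, and that $J^\beta(\theta,f)\to J(\theta,f)$ for every automaton. Hence $V^\beta(\mu)\to V(\mu)$.

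Finally, for any $g$, Fatou's lemma gives $\int J(\theta,g)\,d\mu\ge\limsup_n\int J_n(\theta,g)\,d\mu\ge V(\mu)$.

(b) Take an automaton within $\varepsilon/2$ of the second infimum in (15), and use the limits just obtained and Lemma 2.1.

(c) By (2), the set where $J_n(\theta,g)>J(\theta,g)+\varepsilon/2$ has measure at most $\varepsilon/2$ for all large $n$. Apply Theorem 4.1 with such an $n$. ■

In particular $V(\theta)=\inf_gJ(\theta,g)$ is the optimal average cost when $\theta$ is known.

**REMARK 5.1** The function $V(\theta)$ can be discontinuous even when the zeros are fixed. Let the state be a fair bit that never changes, let each observation report it correctly with probability $\frac12+s$, where $|s|\le\frac14$, and charge one unit for each wrong guess of the bit. Then $V=\frac12$ for $s=0$, and $V=0$ otherwise. So the $V_n$ are not equicontinuous for the weak topology on priors. They are equicontinuous in total variation, but for that metric the priors on an infinite family do not form a precompact set.

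**REMARK 5.2** Theorem 5.1 fails for compact action sets, through a phenomenon of the kind studied in [7]. Let the states be *trial*, *running* and *scrap*, with costs $1$, $0$ and $1$. The process starts in trial, scrap is absorbing, and the parameter $s$ is uniform on $[0,1]$. The actions are *wait* and the numbers $u\in[0,1]$.

In trial, waiting keeps the state and produces an observation that is $1$ with probability $s$, while any number starts the machine. All other observations are $0$. A running machine is scrapped with probability $(u-s)^4$ under action $u$, and surely under *wait*.

Wait $l=\lceil n^{3/4}\rceil$ periods and then use the empirical frequency as $u$. Since $E(u-s)^4\le l^{-2}$, we get $V_n(\mu)\le(l+1)/n+n/l^2\to0$.

On the other hand, a deterministic policy can start the machine after only countably many histories, each followed by a fixed sequence of actions. Unless that sequence converges to $s$, the machine is scrapped w.p.1. So $J_n\to1$ for all but countably many $s$. By Fubini's theorem every policy, randomized or not, has long-run Bayes cost $1$.

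We turn to criteria that involve no prior. Given $\Theta$ and a bounded function $\varphi$ on $\Theta$, let

$$R_n\equiv\inf_g\sup_{\theta\in\Theta}[J_n(\theta,g)-\varphi(\theta)],\qquad R\equiv\inf_f\sup_{\theta\in\Theta}[J(\theta,f)-\varphi(\theta)],$$

where $f$ now ranges over mixed automata. The choice $\varphi=0$ gives the worst case cost, and $\varphi=V$ gives the minimax regret per period.

**THEOREM 5.2** *Let $\Theta\subseteq\mathcal M_\delta$ be nonempty and let $\varphi$ be bounded. Then $R_n\to R$. If moreover $\Theta$ is compact and $\varphi$ is continuous, then*

$$R=\inf_g\sup_{\theta\in\Theta}[J(\theta,g)-\varphi(\theta)]=\max_\mu\Big[V(\mu)-\int\varphi\,d\mu\Big],\tag{16}$$

*where $g$ ranges over all policies and $\mu$ over the priors on $\Theta$.*

PROOF. Theorem 4.1 gives $R\le\liminf R_n$. The uniform convergence in Lemma 2.1 gives $\limsup R_n\le R$.

In (16) the first quantity is at least the second, and by Theorem 5.1(a) the second is at least the third. We use the minimax theorem of [3]: if a real function on the product of a compact convex set and a convex set is affine in each variable and continuous in the first, then the maximum over the first variable and the infimum over the second commute. By Lemma 2.1 this applies to $(\mu,f)\mapsto\int[J(\theta,f)-\varphi(\theta)]\,d\mu$, with the weak topology on priors. It shows that the first and third quantities are equal. ■

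Suppose, for example, that $V$ is continuous on a compact $\Theta\subseteq\mathcal M_\delta$, and that some adaptive policy is average cost optimal at every $\theta\in\Theta$, with no rate of convergence known. By (16) and Lemma 2.1, for each $\varepsilon>0$ there are a mixed automaton $f$ and a number $n_0$ such that $J_n(\theta,f)\le V(\theta)+\varepsilon$ for all $\theta\in\Theta$ and all $n\ge n_0$.

Exact optimality can be characterized when the optimal cost does not depend on the initial state. This is the case if the optimality equation has a bounded solution, as in [13]. Denote by $\theta^i$ the model $\theta$ started in state $i$. Neither continuity of $V$ nor a common $\delta$ is needed here.

**THEOREM 5.3** *Let $\Theta\subseteq\mathcal M$ be compact and nonempty. Assume that $\theta^i\in\Theta$ and $V(\theta^i)=V(\theta)$ for all $\theta\in\Theta$ and $i\in X$. Then there is a policy $g$ with $J(\theta,g)=V(\theta)$ for every $\theta\in\Theta$ if and only if*

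$$V(\mu)=\int V(\theta)\,\mu(d\theta)\quad\text{for every prior }\mu\text{ on }\Theta.\tag{17}$$

PROOF. The inequality $\ge$ in (17) always holds. If $g$ exists, Theorem 5.1(a) gives the reverse one.

Assume (17). Enumerate the countably many automata, and let $\varphi_m(\theta)$ be the least long-run cost among the first $m$ of them. Then $\varphi_m\downarrow V$, and $\varphi_m$ is continuous on the compact set $\Theta_m\equiv\Theta\cap\mathcal M_{1/m}$. For every prior on $\Theta_m$ we have $V(\mu)\le\int\varphi_m\,d\mu$. By Theorem 5.2 there are a policy $g_m$ and a horizon $n_m$ with

$$J_{n_m}(\theta,g_m)\le\varphi_m(\theta)+1/m\qquad\text{on }\Theta_m.$$

If $\Theta_m$ is empty they may be chosen arbitrarily.

Let $g$ proceed in stages $m=1,2,\dots$. Stage $m$ consists of $m\,n_{m+1}$ runs of $g_m$, each lasting $n_m$ periods and each ignoring the past. Fix $\theta\in\Theta$. For large $m$ all the $\theta^i$ lie in $\Theta_m$. Each run of stage $m$ then has expected average cost at most $\max_i\varphi_m(\theta^i)+1/m$, and this tends to $V(\theta)$. An unfinished run in stage $m+1$ occupies at most a fraction $1/m$ of the elapsed time. Therefore $J(\theta,g)\le V(\theta)$. ■

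## 6. A Maintenance Model

For a single known model, Theorem 4.1 gives

$$V(\theta)\le V_n(\theta)+\varepsilon\qquad\text{for }n\ge\mathrm{tow}_b(2^{d^2}+1).$$

No computable bound on $n$ can give the opposite inequality $V_n(\theta)\le V(\theta)+\varepsilon$, since $V$ cannot be approximated by an algorithm [8]. We now show that the tower is genuine. The example uses a counter of which the state retains only one randomly chosen digit. Hidden random checks of this kind are familiar from complexity results such as [9].

Fix $m\ge1$. A machine is *working*, *scrapped*, or in the shop. A shop state is a triple $(i,e,\sigma)$, with $i\in\{0,\dots,m-1\}$, $e\in\{0,1\}$ and $\sigma\in\{\text{bad},\text{good}\}$. The cost is $0$ when the machine is working and $1$ otherwise. The observation is $1$ if the new state is *working*, and $0$ otherwise. The machine starts working, and a scrapped machine stays scrapped. The actions are *repair* and *test $j$*, $0\le j<m$, with the following effects.

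- Under any action, a working machine breaks down with probability $1/28$. It then moves to $(i,0,\text{bad})$, with $i$ uniformly distributed.
- In the shop, *repair* turns bad into good with probability $1/2$, and changes nothing else.
- Any test returns a good machine to work.
- *Test $j$* applied to $(i,e,\text{bad})$ changes nothing if $i>j$. If $i<j$ and $e=1$, or if $i=j$ and $e=0$, it flips $e$. In the remaining cases it scraps the machine.

The model has $d=4m+2$ states and belongs to $\mathcal M_{1/(28m)}$.

**THEOREM 6.1** *In this model every policy has long-run average cost $1$, whereas $V_n\le1/4$ for all $n\le\mathrm{tow}_2(2^m)$.*

PROOF. Number the tests that follow a breakdown by $l=0,1,\dots$. For $l<2^m-1$, call test number $l$ *correct* if its index $j$ is the position of the lowest zero in the binary expansion of $l$. Test number $2^m-1$ is never correct.

After $l$ correct tests on a bad machine, $e$ is digit $i$ of $l$, and the machine has not been scrapped. The first incorrect test scraps a bad machine for at least one value of $i$. Indeed, if $l$ has a zero digit below position $j$, take that position for $i$. Otherwise digit $j$ of $l$ equals $1$, and we take $i=j$.

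Consider an automaton, at a time when the machine is working, and the sequence of actions it will take if all later observations are $0$.

- If the sequence contains finitely many tests, then with positive probability the machine breaks down and every repair before the last test fails. It then never works again.
- Otherwise there is a first incorrect test. With positive probability the machine breaks down with a suitable $i$, stays bad until that test, and is scrapped.

So the chain $(x_t,z_t)$ has no recurrent state in which the machine works. Every automaton therefore has long-run cost $1$, and by Theorem 5.1(a) so has every policy.

For the finite horizon put $T_l\equiv\mathrm{tow}_2(l)$. After each breakdown perform rounds $l=0,\dots,2^m-1$, stopping when the machine works. Round $l$ consists of $T_l$ repairs and one test, which is the correct one if $l<2^m-1$.

Round $l\ge1$ is reached with probability $2^{-(T_0+\dots+T_{l-1})}\le2^{-(l-1)}/T_l$, and it lasts at most $2T_l$ periods. The expected duration of all the rounds is thus at most $2+2\sum_{l\ge1}2^{-(l-1)}=6$. They all fail with probability at most $2^{-T_{2^m-1}}=1/\mathrm{tow}_2(2^m)$.

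The expected number of breakdowns in $n$ periods is at most $n/28$. Hence

$$V_n\le\frac6{28}+\frac n{28\,\mathrm{tow}_2(2^m)}\le\frac14$$

for $n\le\mathrm{tow}_2(2^m)$. ■

Consequently, for $\varepsilon<3/4$, the threshold in Theorem 4.1 must exceed $\mathrm{tow}_2(2^{(d-2)/4})$ for this one model.

## 7. Conclusions

For finite PO models with nonzero probabilities bounded below, whatever a policy achieves over a long enough horizon can be sustained, up to $\varepsilon$, with finite memory and in all models at once. This gives nearly optimal Bayes adaptive policies for every prior, without regeneration or consistent estimation. Sernik and Marcus [13] asked how adaptive policies behave over finite horizons. Theorems 4.1 and 6.1 bound, from above and below, the horizon beyond which good finite horizon performance can always be made permanent.

The automata obtained are far too large to implement, and it would be useful to find structural conditions under which they become small. For known positions of the zeros, the gap between the heights $2^{(d-2)/4}$ and $2^{d^2}+1$ remains open. So does the extension to continuous observations with positive densities, which Remark 5.2 does not exclude.

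## References

[1] Chatterjee K., Saona R., Ziliotto B., Finite-memory strategies in POMDPs with long-run average objectives, *Mathematics of Operations Research*, 2022, **47**, 100–119.

[2] Duncan T.E., Pasik-Duncan B., Stettner Ł., Adaptive control of a partially observed discrete time Markov process, *Applied Mathematics and Optimization*, 1998, **37**, 269–293.

[3] Fan K., Minimax theorems, *Proceedings of the National Academy of Sciences of the U.S.A.*, 1953, **39**, 42–47.

[4] Fernández-Gaucherand E., Arapostathis A., Marcus S.I., Analysis of an adaptive control scheme for a partially observed controlled Markov chain, *IEEE Transactions on Automatic Control*, 1993, **38**, 987–993.

[5] Jafarnia-Jahromi M., Jain R., Nayyar A., Online learning for unknown partially observable MDPs, In *Proceedings of AISTATS*, 2022; arXiv:2102.12661.

[6] Katznelson Y., Weiss B., A simple proof of some ergodic theorems, *Israel Journal of Mathematics*, 1982, **42**, 291–296.

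[7] Lehrer E., Sorin S., A uniform Tauberian theorem in dynamic programming, *Mathematics of Operations Research*, 1992, **17**, 303–307.

[8] Madani O., Hanks S., Condon A., On the undecidability of probabilistic planning and related stochastic optimization problems, *Artificial Intelligence*, 2003, **147**, 5–34.

[9] Papadimitriou C.H., Tsitsiklis J.N., The complexity of Markov decision processes, *Mathematics of Operations Research*, 1987, **12**, 441–450.

[10] Renault J., Uniform value in dynamic programming, *Journal of the European Mathematical Society*, 2011, **13**, 309–330.

[11] Rosenberg D., Solan E., Vieille N., Blackwell optimality in Markov decision processes with partial observation, *Annals of Statistics*, 2002, **30**, 1178–1193.

[12] Russo A., Metelli A.M., Restelli M., Achieving $\widetilde O(\sqrt T)$ regret in average-reward POMDPs with known observation models, In *Proceedings of AISTATS*, 2025; arXiv:2501.18790.

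[13] Sernik E.L., Marcus S.I., Optimality of the NVI adaptive policy for a partially observed Markov decision model, *Control and Cybernetics*, 1991, **20**, No. 4.

[14] Venel X., Ziliotto B., Strong uniform value in gambling houses and partially observable Markov decision processes, *SIAM Journal on Control and Optimization*, 2016, **54**, 1983–2008.

[15] Xiong Y., Chen N., Gao X., Zhou X., Sublinear regret for learning POMDPs, *Production and Operations Management*, 2022, **31**; arXiv:2107.03635.

[16] Yu H., Bertsekas D.P., On near optimality of the set of finite-state controllers for average cost POMDP, *Mathematics of Operations Research*, 2008, **33**, 1–11.
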